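# The Exact Price of Instance Optimality Against a Growing Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMART policy of Banerjee, Bhatt and Yu comes within a factor $e/(e-1)$ of the smaller of two quantities: the regret of follow-the-leader (FTL), and a regret bound known in advance. We determine the best factor when the bound instead grows with the data, as anytime and small-loss bounds do. The optimal black-box competitive ratio is an explicit constant $\gamma^*\approx2.1955$, and we find the whole trade-off curve between the factors paid against FTL and against the bound. The lower bound applies to all policies, uses finitely many experts, and survives any additive $o(\sqrt n)$ term. For $K$ reference algorithms, we show that the optimal ratio is $\ln K+2\ln\ln K+O(1)$. One policy attains all of these guarantees.

## 1 Introduction

We ask how closely a learner can track, on every sequence, the better of FTL and a guarantee whose size is unknown at the start. A standard case shows the difficulty.

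**Example 1 (Experts with small loss).** In round $t$, a learner picks a distribution over $m$ experts and then sees their losses $\ell_t\in[0,1]^m$. Let $L_t^*$ be the smallest cumulative loss of an expert after $t$ rounds. The regret $\mathrm{Reg}(\mathsf{ALG},\ell^n)$ is the learner's total loss minus $L_n^*$. FTL plays an expert attaining $L^*_{t-1}$. Its regret $\Sigma_n$ is bounded on many benign sequences and linear on others. AdaHedge [2, Theorem 8] always has regret at most
$$g(L_n^*)=2\sqrt{L_n^*\ln m}+\tfrac{16}{3}\ln m+2 .$$
We would like regret at most $\gamma\min\{\Sigma_n,g(L_n^*)\}$, with $\gamma$ as small as possible.

If the value of the bound is known, Banerjee, Bhatt and Yu [1] reduce this task to ski rental and obtain $\gamma=e/(e-1)$, up to an additive $1$. Playing FTL is renting, and starting the worst-case algorithm is buying. In Example 1, however, the bound may keep growing after the purchase while $\Sigma_t$ stands still. The learner must then return to FTL, and may later have to buy again at a higher price.

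For this case, [1, Theorem 5] uses doubling. The result has a factor $2$, replaces $g(L^*)$ by a sum of values of $g$ over all epochs, and adds an $O(\log L^*)$ term. That paper also leaves open how to compete with several reference algorithms. We determine how far a black-box method can go in both directions.

We use the general setting of [1]. Losses are functions $\ell_t:\mathcal A\to[0,1]$ whose cumulative sums have minimizers. A policy may play a distribution and is charged its expected loss. FTL breaks ties by a fixed rule applied to the set of leaders. We write $\mathrm{Reg}(A,\ell_s^t)$ for the regret of a fresh copy of $A$ run on rounds $s,\dots,t$.

**Definition 1 (Monotone bound, after [3]).** A function $G\ge0$ on loss sequences, zero on the empty sequence, is a *monotone bound* for $A$ if
$$\mathrm{Reg}(A,\ell^n)\le G(\ell^n)\quad\text{and}\quad G(\ell_s^t)\le G(\ell^n)$$
for all $\ell^n$ and all $1\le s\le t\le n$.

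Guarantees of the form $g(n)$ or $g(L_n^*)$, with $g\ge0$ nondecreasing, are monotone bounds. Every policy has a least monotone bound,
$$\widehat G(\ell^n)=\max_{s\le t\le n}\mathrm{Reg}(A,\ell_s^t)^+ .$$

**Definition 2 (Achievable pair).** A pair $(\alpha,\beta)$ of positive numbers is *$K$-achievable* if the following holds. For every problem, and all policies $A_1,\dots,A_K$ with monotone bounds $G_1,\dots,G_K$, there are a policy $\mathsf{ALG}$ and a constant $C$ such that
$$\mathrm{Reg}(\mathsf{ALG},\ell^n)\le\min\Big\{\alpha\Sigma_n,\ \beta\min_iG_i(\ell^n)\Big\}+C\qquad\text{for all }n\text{ and }\ell^n .$$

### 1.1 Our Contributions

For $u\in(0,1)$, define $v>u$ and $c>0$ by
$$\int_u^v\frac{e^y}{y^2}\,dy=\frac{e^u}{u(1-u)},\qquad \frac1c=\int_u^v\frac{e^y}{y}\,dy. \tag{1}$$
Put $\alpha_u=1+ce^u/u$ and $\beta_u=1+ce^v$.

**Theorem (See Theorem 2).** *A pair $(\alpha,\beta)$ is $1$-achievable if and only if $\alpha\ge\alpha_u$ and $\beta\ge\beta_u$ for some $u\in(0,1)$.*

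The two factors agree when $v=u-\ln u$. We call their common value $\gamma^*$. Numerically,
$$u\approx0.2121,\qquad v\approx1.763,\qquad \gamma^*\approx2.1955 .$$
Thus a growing bound is strictly more expensive than a known one. Theorem 4 shows that $\gamma^*$ is also the exact black-box ratio for small-loss and anytime bounds.

**Theorem (See Theorem 3).** *With $K$ reference policies, the optimal factor $\beta$ is $\ln K+2\ln\ln K+O(1)$. It can be attained together with $\alpha=1+O(1/\ln K)$.*

The lower bounds concern guarantees that hold for every reference policy. They leave room for smaller constants with a particular algorithm on a particular problem, such as AdaHedge in Example 1.

### 1.2 Related work

The closest work is [1]. We use its observation that $\Sigma_t$ is observable and nondecreasing, and its idea of a random threshold, which comes from ski rental [7]. Its converse gives $1.43$ for binary prediction with a known horizon.

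FlipFlop [2] alternates between FTL and AdaHedge by comparing two monotone counters, and is within a factor $5.64$ of FTL. Mayo [4] adapts that scheme to $\ell_p$ balls, obtaining a factor $2$ against FTL for a specific small-loss algorithm. Sani, Neu and Lazaric [5] match one benchmark up to a constant, but lose $O(\sqrt{n\log n})$ against the other, which can swamp a small-loss bound.

Bhaskara, Cutkosky, Kumar and Purohit [3] introduced monotone bounds and combined $K$ of them by doubling. They pay a factor $4K$ deterministically and $O(\log K)$ with randomization. In unconstrained problems, guarantees can be combined more cheaply [6].

Our upper bound resembles randomized cow-path search [8] and the traversal of $K$ disjoint paths, where the ratio is $\Theta(\log K)$ [9]. The order $\log K$ is therefore expected, and the content of Theorem 3 lies in its two exact terms. Lower bounds for those problems do not transfer directly, since a learner pays no switching cost and can win back past regret. Our weights mix exponentials over scales, as in Squint [12], and are normalized implicitly, as in NormalHedge [13].

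Our converse follows Cover [10] in using random losses on which no policy has an advantage. Stopping rules whose mean is barely infinite also appear in the anytime lower bound of Harvey, Liaw, Perkins and Randhawa [11].

## 2 Growing Regret Bounds: Achievability via ReSMART

Define the *charge* of an action $a$ in round $t$ by $d_t(a)=\ell_t(a)-(L_t^*-L_{t-1}^*)$. The regret of any policy is the sum of its charges.

**Lemma 1 (Charges).** *Every charge is at most $1$. The charge of FTL in round $t$ is $\Sigma_t-\Sigma_{t-1}\ge0$. If $A$ has monotone bound $G$, a fresh copy run on rounds $s,\dots,t$ has total charge at most $G(\ell^t)$.*

*Proof.* We have $L_t^*-L_{s-1}^*\ge\min_a\sum_{j=s}^t\ell_j(a)\ge0$, which gives the first and third claims. If $a$ is a leader after round $t-1$, then $L_t^*\le L_{t-1}^*+\ell_t(a)$, which gives the second. ∎

Fix any $0<u<v$, and set
$$\frac1c=\int_u^v\frac{e^y}{y}\,dy,\qquad F(x)=c\int_u^{\max\{x,u\}}\frac{e^y}{y}\,dy .$$
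Note that $F(x)\le1$ exactly when $x\le v$.

> **Algorithm 1: SMART with restarts (ReSMART).**
>
> Start with $z_0=0$, weight $w_{0,0}=1$ on FTL, and weight $w_{i,0}=0$ on each $A_i$. Write $b_{i,t}=G_i(\ell^t)+2$. In round $t$:
>
> 1. Play the weighted mixture of FTL and all running copies. Observe $\ell_t$.
> 2. Let $z_t$ be the largest $z\le\Sigma_t$ with $\sum_{i=1}^KF(z/b_{i,t})\le1$.
> 3. Set $w_{i,t}=F(z_t/b_{i,t})$ for $i\ge1$, and $w_{0,t}=1-\sum_{i\ge1}w_{i,t}$.
> 4. For each $i\ge1$, if $w_{i,t}>w_{i,t-1}$, start a fresh copy of $A_i$ carrying the difference. Otherwise withdraw the difference from the running copies of $A_i$, in any way.
>
> FTL always uses the whole history.

**Theorem 1 (Regret of ReSMART).** *For all $n$ and $\ell^n$,*
$$\mathrm{Reg}(\mathsf{ReSMART},\ell^n)\le\min\Big\{\alpha\Sigma_n,\ \beta\big(\min_iG_i(\ell^n)+2\big)\Big\},$$
*where*
$$\alpha=1+\frac{Kce^u}{u},\qquad \beta=1+ce^v+(K-1)\frac{cve^u}{u}\ \le\ \alpha v .$$

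**Corollary 1.** *Every pair $(\alpha_u,\beta_u)$ is $1$-achievable. For large $K$, some $K$-achievable pair has $\alpha=1+O(1/\ln K)$ and $\beta\le\ln K+2\ln\ln K+O(1)$.*

*Proof.* The first claim is the case $K=1$. For the second, take $u=1$ and $v=\ln K+2\ln\ln K$. Then $1/c\ge(e^v-e)/v=(K\ln^2K-e)/v$. Hence $\alpha-1=O(1/\ln K)$ and $\beta\le\alpha v=v+O(1)$. ∎

### 2.1 Illustrating the Policy with One Reference Algorithm

For $K=1$, draw a single threshold $\theta\in[u,v]$ with density $ce^x/x$. In round $t$, play FTL if
$$\Sigma_{t-1}\le\theta\,\big(G(\ell^{t-1})+2\big).$$
Otherwise play $A$, restarting it each time it takes over. Averaging over $\theta$ gives an instance of Algorithm 1.

In the same units, the threshold of SMART has density proportional to $e^x$ on $[0,1]$. The new threshold stays away from zero, since a very early purchase would have to be repeated too often as the price rises.

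### 2.2 Proof for General $K$

*Proof of Theorem 1.* Write $\Delta_t=\Sigma_t-\Sigma_{t-1}$ and $o_{i,t}=(w_{i,t-1}-w_{i,t})^+$. Sums over $i$ run from $1$ to $K$.

**Accounting.** By Lemma 1, weight withdrawn from a copy of $A_i$ after round $t$ has accumulated charge at most $G_i(\ell^{t-1})+1=b_{i,t-1}-1$ per unit. Weight present after the last update has accumulated at most $b_{i,n}-1$ per unit.

FTL contributes $\sum_tw_{0,t-1}\Delta_t$. Since $0\le\Delta_t\le1$,
$$\sum_t(w_{0,t-1}-w_{0,t})\Delta_t\le\sum_{i,t}(w_{i,t}-w_{i,t-1})^+=\sum_{i,t}o_{i,t}+\sum_iw_{i,n}.$$
Adding the contributions gives
$$\mathrm{Reg}\le\sum_{t=1}^n\Big(w_{0,t}\Delta_t+\sum_ib_{i,t-1}o_{i,t}\Big)+\sum_ib_{i,n}w_{i,n}. \tag{2}$$

**Potential.** Define
$$H(z,b)=c\int_b^{\max\{b,z/u\}}e^{z/q}\,dq,\qquad \Phi(z,\mathbf b)=\alpha z-\sum_iH(z,b_i).$$
The substitution $y=z/q$ shows that $F(z/b)$ is the same integral as $H(z,b)$ with an extra factor $1/q$.

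The sequence $z_t$ is nondecreasing, because $z_{t-1}$ remains feasible in step 2. We move from $(z_{t-1},\mathbf b_{t-1})$ to $(z_t,\mathbf b_t)$ in two stages.

First raise each $b_i$, keeping $z=z_{t-1}$. Comparing the two integrals shows that $\Phi$ increases by at least
$$\sum_ib_{i,t-1}\big[F(z_{t-1}/b_{i,t-1})-F(z_{t-1}/b_{i,t})\big]\ \ge\ \sum_ib_{i,t-1}o_{i,t}.$$
The inequality holds because each bracket is nonnegative and $F(z_{t-1}/b_{i,t})\le w_{i,t}$.

Next raise $z$. We have $\partial_zH=ce^u/u+F(z/b)$ for $z>ub$, and $\partial_zH=0$ for $z<ub$. For almost every $z\le z_t$, therefore,
$$\partial_z\Phi\ge1-\sum_iF(z/b_{i,t})\ge w_{0,t}.$$
If $w_{0,t}>0$, then $z_t=\Sigma_t$ and so $z_t-z_{t-1}\ge\Delta_t$. In all cases this stage raises $\Phi$ by at least $w_{0,t}\Delta_t$.

**Conclusion.** Since $\Phi$ starts at zero, (2) becomes
$$\mathrm{Reg}\le\alpha z_n-\sum_iD(z_n,b_{i,n}),\qquad D(z,b):=H(z,b)-bF(z/b)\ge0 .$$
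This is at most $\alpha\Sigma_n$.

For the other bound, keep one term of the sum and write $b=b_{i,n}$. We have $z_n\le vb$. On $[0,vb]$ we also have $\partial_zD\le\partial_zH\le ce^u/u+1\le\alpha$. By homogeneity,
$$\mathrm{Reg}\le\alpha vb-D(vb,b)=b\,\big(\alpha v-D(v,1)\big).$$
Integration by parts gives
$$D(v,1)=cv\int_u^v\frac{e^y}{y^2}\,dy-1=\frac{cve^u}{u}-ce^v+v-1 .$$
Hence $\alpha v-D(v,1)=\beta$, and $\beta\le\alpha v$. ∎

## 3 Growing Regret Bounds: Converse

We now show that these factors cannot be improved, even by policies that play actions suggested by none of the reference algorithms.

**Theorem 2 (One reference policy).** *Every $1$-achievable pair satisfies*
$$\frac{u}{1-u}(\alpha-1)+\frac{\beta-1}{v}\ge1 \tag{3}$$
*for all $u\in(0,1)$, with $v$ given by (1). Consequently, $(\alpha,\beta)$ is $1$-achievable if and only if $\alpha\ge\alpha_u$ and $\beta\ge\beta_u$ for some $u$. The least achievable common factor is $\gamma^*$.*

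**Theorem 3 (Many reference policies).** *There is an absolute constant $C$ such that, for all large $K$, every $K$-achievable pair has $\beta\ge\ln K+2\ln\ln K-C$. By Corollary 1, this is tight up to an additive constant.*

Both proofs go through continuous martingales. A *system* consists of continuous adapted processes $r,X_1,\dots,X_K$, all starting at zero, such that:

- $r$ is nondecreasing;
- each $X_i$ is nonnegative;
- each $X_i-r$ is a local martingale.

Write $X_i^*=\sup_tX_i(t)$. The process $r$ will be the regret of FTL, and $X_i$ the regret of $A_i$.

**Lemma 2 (From systems to experts).** *Suppose that a system satisfies*
$$\mathbb E\,r_\infty>\mathbb E\min\Big\{\alpha r_\infty,\ \beta\min_iX_i^*\Big\}. \tag{4}$$
*Then there are $m$, $\delta>0$ and policies $A_1,\dots,A_K$ for $m$ experts with the following property. For all large $n$, every policy, even one that knows $n$, has a sequence on which*
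$$\mathrm{Reg}(\mathsf{ALG},\ell^n)\ge\min\Big\{\alpha\Sigma_n,\ \beta\min_i\widehat G_i(\ell^n)\Big\}+\delta\sqrt n .$$
*In particular, $(\alpha,\beta)$ is not $K$-achievable. The policies $A_i$ ignore rounds in which all experts have the same loss.*

The proof is in Appendix B. As a first example, let $X$ be reflected Brownian motion stopped at height $1$, and let $r$ be its local time. Then $r_\infty$ is exponential with mean $1$, and (4) holds for $\alpha=\beta<e/(e-1)$. To do better, the system must hide its scale.

### 3.1 Record Processes

We use two standard facts. Let $\mathbf n$ be Itô's measure on nonnegative Brownian excursions, normalized so that $\mathbf n(\text{height}>h)=1/h$.

**(E1) Walsh's Brownian motion** ([14]; [15, Chapter XII]). Take finitely many independent Poisson processes of excursions, indexed by $s>1$, each with intensity $ds\otimes\mathbf n$. Run all the excursions one after another in order of index. Let $1+r(t)$ be the index reached at time $t$. Let $Z_j(t)$ be the value of the current excursion if it belongs to process $j$, and zero otherwise. Then $r$ and the $Z_j$ are continuous, $r(t)\to\infty$, and each $Z_j-r$ is a martingale.

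**(E2) Balayage** ([15, Chapter VI, §4]). If $k$ is bounded, predictable and constant during each excursion, then $kZ_j-\int k\,dr$ is a continuous local martingale.

Fix a piecewise continuous function $\kappa:(0,\infty)\to[0,1]$. To one excursion process we attach a *record* $h(s)$, started from an independent value $h(1)>0$. When an excursion of height $a$ occurs at index $s$, set
$$h(s)=\max\big\{h(s-),\ \kappa\big(s/h(s-)\big)\,a\big\}.$$
Only excursions higher than $h(1)$ matter, so $h$ has finitely many jumps on bounded intervals.

Let $x(s)=s/h(s)$. The record jumps above a level $b\ge h$ at rate $\kappa(x)/b$. In logarithmic time $\ln s$, therefore, $x$ is a homogeneous Markov process. It grows at speed $x$, and it jumps to $dy\subset(0,x)$ at rate $\kappa(x)\,dy$.

**Lemma 3 (Self-similar laws).** *Kill $x$ when it leaves $(u,v)$. Let $p$ be a bounded, continuous, piecewise $C^1$ probability density on $(u,v)$. Suppose that $xp(x)\to0$ as $x\downarrow u$, and that*
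$$(xp)'+x\kappa p-\int_x^v\kappa p=\nu p . \tag{5}$$
*Assume either $v<\infty$ or $(u,v,\nu)=(0,\infty,0)$. If $x(1)$ has density $p$, then the surviving mass at index $s$ has density $s^{-\nu}p$.*

*Proof.* In logarithmic time, the forward equation is $\dot q=-(xq)'-x\kappa q+\int_x^v\kappa q$, with no inflow at $u$. By (5), $s^{-\nu}p$ is a nonnegative solution.

Integrate the equation along the flow and iterate. This writes the solution as the contribution of paths with at most $j$ jumps, plus a nonnegative remainder. So the solution dominates the true density. If $v<\infty$, the jump rates are bounded and the remainder tends to zero. In the other case both densities have mass one. ∎

### 3.2 Proof of Theorem 2

Fix $u\in(0,1)$ and take $v$ from (1). Use one excursion process, with $\kappa\equiv1$ and $X=Z_1$.

**The initial law.** On $[u,v]$, let
$$P(x)=xe^{-x}\int_x^v\frac{e^y}{y^2}\,dy,\qquad p=-(1-u)P' .$$
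Then
$$-P'(x)=\frac1x-(1-x)e^{-x}\int_x^v\frac{e^y}{y^2}\,dy .$$
This is positive for $x\ge1$. For $x<1$ it has the sign of
$$\frac{e^x}{x(1-x)}-\int_x^v\frac{e^y}{y^2}\,dy .$$
The last expression vanishes at $u$ by (1). Its derivative is $e^x\big(\frac1x+\frac1{1-x}+\frac1{(1-x)^2}\big)>0$. Hence $p\ge0$ and $p(u)=0$.

Since $P(u)=1/(1-u)$ and $P(v)=0$, the function $p$ is a probability density. Differentiating again gives $xP''+xP'+P=0$, which is (5) with $\nu=1$.

Start $x$ from $p$, and let $\sigma$ be the index at which it leaves $(u,v)$. By Lemma 3, $\mathbb P(\sigma>s)=1/s$. From every state, jumps below $u$ occur at rate $u$ in logarithmic time. So an exit at the bottom during $ds$ has probability $u\,ds/s^2$, and an exit at the top has probability $(1-u)\,ds/s^2$.

**The stopping rule.** Fix a large $S$, and write $\Gamma=r_\infty-\min\{\alpha r_\infty,\beta X^*\}$. We stop the system as follows.

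- *Exit at the bottom, with $\sigma\le S$.* Stop at the end of that excursion. Then $r_\infty=\sigma-1$, so $\Gamma\ge(1-\alpha)\sigma-1$.
- *Exit at the top, with $\sigma\le S$.* The record is $\sigma/v$. Continue until $X$ next reaches this height. The additional growth of $r$ is exponential with mean $\sigma/v$, and $X^*=\sigma/v$. The conditional mean of $\Gamma$ is therefore at least $\sigma\big(1-\frac{\beta-1}{v}\big)-1$.
- *No exit by $S$.* Stop at index $S$. This has probability $1/S$, and $\Gamma\ge-\alpha S$.

Integrating over $\sigma$ gives
$$\mathbb E\Gamma\ge(1-u)\Big[1-\frac{u(\alpha-1)}{1-u}-\frac{\beta-1}{v}\Big]\ln S-1-\alpha .$$
If (3) fails, this is positive for large $S$. Lemma 2 then shows that $(\alpha,\beta)$ is not achievable.

**The bounds match.** Integration by parts turns (1) into $1/c=e^u/(1-u)+e^v/v$. Thus $(\alpha_u,\beta_u)$ satisfies (3) with equality.

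As $u\to1$, we have $v\to\infty$, so (3) forces $\alpha>1$. In the same limit, $\alpha_u-1\le(1-u)/u\to0$.

As $u\to0$, the integral $\int_u^1e^yy^{-2}dy\ge1/u-1+\ln(1/u)$ eventually exceeds $e^u/(u(1-u))=1/u+O(1)$. Then $v<1$ and $1/c\le e\ln(1/u)$, so $\alpha_u\to\infty$.

By continuity, every achievable pair has $\alpha=\alpha_u$ for some $u$. For that $u$, (3) gives $\beta\ge\beta_u$. Corollary 1 supplies the other direction.

Finally, the same limits show that $v=u-\ln u$ for some $u$. There $\alpha_u=\beta_u$, and (3) excludes every smaller common factor. ∎

**Remark 1 (A sharp martingale inequality).** Theorem 1 and Lemma 2 imply that every system with $K=1$ satisfies $\mathbb E r_\infty\le\gamma^*\,\mathbb E\min\{r_\infty,X^*\}$. The construction above shows that the constant is sharp, already for reflected Brownian motion and its local time.

The proof of Theorem 3 runs many record processes together with one shared excursion process. It is given in Appendix C.

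## 4 The Optimal Ratio in Small-Loss Settings

A black-box reduction, such as that of [1] or Algorithm 1, uses the guarantee of $A$ only on intervals of the observed sequence. It therefore applies to any family of sequences that is closed under taking intervals. At this level of generality the optimal ratio is again $\gamma^*$.

**Theorem 4 (Small-loss bounds).**

*(a) Let $\mathcal C$ be closed under taking intervals, and let $g\ge0$ be nondecreasing. If $\mathrm{Reg}(A,\ell^n)\le g(L_n^*)$ on $\mathcal C$, then an instance of ReSMART has regret at most $\gamma^*\min\{\Sigma_n,\ g(L_n^*)+2\}$ on $\mathcal C$.*

*(b) For every $\gamma<\gamma^*$ there are such $\mathcal C$, $A$ and $g$, with finitely many experts, for which no policy and no constant $C$ satisfy*
$$\mathrm{Reg}(\mathsf{ALG},\ell^n)\le\gamma\min\{\Sigma_n,g(L_n^*)\}+C\ln(2+L_n^*)\qquad\text{on }\mathcal C .$$

*Both parts also hold for an unknown horizon, with $n$ in place of $L_n^*$.*

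The proof is in Appendix A. Part (a) removes the sum over epochs and the logarithmic term from [1, Theorem 5]. Part (b) shows that a black-box reduction cannot keep the factor $2$ once that sum is replaced by $g(L^*)$.

In Example 1, part (a) gives
$$\mathrm{Reg}\le\min\big\{2.196\,\Sigma_n,\ \ 4.392\sqrt{L_n^*\ln m}+12\ln m+9\big\}.$$
The two leading constants are $2$ and $20\sqrt2$ in [1, Corollary 1], and both are $5.64$ for FlipFlop [2].

## 5 Conclusion

Against a regret bound that grows with the data, the best black-box ratio is $\gamma^*\approx2.1955$, and a random threshold with density proportional to $e^x/x$ attains it. The same weights handle $K$ reference policies at the optimal ratio $\ln K+2\ln\ln K+O(1)$.

Two questions remain. One is the constant term for $K$ policies. The other is the best ratio when a small-loss guarantee is assumed on all sequences of losses, since the example in Theorem 4(b), unlike those in Theorems 2 and 3, uses a restricted family.

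## Appendix A. Omitted proofs from Section 4

*Proof of Theorem 4.* (a) Losses are nonnegative, so the best loss on an interval of $\ell^t$ is at most $L_t^*$. The proof of Theorem 1 therefore applies on $\mathcal C$ with $G(\ell^t)=g(L_t^*)$. For anytime bounds, use $G(\ell^t)=g(t)$.

(b) We may assume $\gamma>0$. Choose $\gamma'\in(\gamma,\gamma^*)$. Section 3.2 gives a system satisfying (4) with $\alpha=\beta=\gamma'$. Let $A$ be the policy from Lemma 2.

Given any sequence $\ell^n$, put $y_t=(\widehat G(\ell^t)+1)^{1/3}$. After round $t$, insert $\lceil e^{y_t}\rceil$ rounds in which every expert loses $1$. These rounds add no regret, leave the leaders unchanged, and are ignored by $A$. Let $\mathcal C$ consist of all intervals of padded sequences, and let $g(L)=1+\ln^3(1+L)$.

We check the guarantee of $A$. On an interval with at most one original round, its regret is at most $1$. Otherwise, let $t-1$ and $t$ be the last two original rounds of the interval. Its best loss $L^*$ is at least $e^{y_{t-1}}$, so the regret of $A$ is at most
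$$\widehat G(\ell^t)\le\widehat G(\ell^{t-1})+1=y_{t-1}^3\le g(L^*).$$

The whole padded sequence has length $n'$ satisfying $2+L^*\le2+n'\le3ne^{y_n}$. Since $\widehat G(\ell^n)\le n$, it follows that
$$\ln(2+L^*)=O(n^{1/3}),\qquad g(L^*)\le\frac{\gamma'}{\gamma}\,\widehat G(\ell^n)+O(\ln^3n).$$
The padding can be simulated online. A policy with the stated guarantee would therefore yield regret at most $\gamma'\min\{\Sigma_n,\widehat G(\ell^n)\}+O(n^{1/3})$ on all unpadded sequences. This contradicts Lemma 2.

Every estimate on $L^*$ used here also holds for the length of the interval, which proves the anytime version. ∎

## Appendix B. Proof of Lemma 2

**Localization.** Stop the system when $r$ or some $X_i$ reaches $R$. This does not increase the right side of (4), and the left side converges to its original value as $R\to\infty$. We may thus assume that all the processes are bounded by $R$ and that (4) holds with a gap $\eta>0$. The vector $Y=(X_i-r)_{i\le K}$ is now a martingale with $|Y_i|\le R$.

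**Sampling.** Let $J$ be a large integer, chosen at the end. Put
$$M=\lfloor n/(3KJ^3)\rfloor,\qquad N=KJ^3M .$$
Let $\mu$ be half the expected absolute value of a sum of $M$ random signs, so that $\sqrt M/4\le\mu\le\sqrt M/2$. Put $\lambda=\mu J/R$.

Let $T_0=0$. Let $T_k$ be the first time after $T_{k-1}$ at which $\|Y-Y(T_{k-1})\|_\infty=1/(4\lambda)$ or $r$ reaches a new multiple of $R/J$. If there is no such time, set $T_k=\infty$.

By orthogonality of martingale increments, the expected number of finite $T_k$ with $k\ge1$ is at most
$$16\lambda^2KR^2+J\le5KJ^2M .$$
Hence $\mathbb P(T_N<\infty)\le5/J$. Stop the system at $T_N$. For $J\ge10R/\eta$, the gap in (4) is still at least $\eta/2$.

**The losses.** There are $2^J$ *core* experts, indexed by $\omega\in\{\pm1\}^J$, and $K$ pairs of *auxiliary* experts. In round 1, core experts lose $0$ and auxiliary experts lose $1$. From then on, the two members of each pair are active in alternate rounds, and the inactive member loses $1$.

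For $k=1,\dots,N$, play the following rounds.

1. One *bet round*. Core experts lose $1/2$. The active member of pair $i$ loses
$$\tfrac12+\lambda\big(Y_i(T_k)-Y_i(T_{k-1})\big)\in[\tfrac14,\tfrac34].$$
2. If $r$ first reaches $jR/J$ at the finite time $T_k$, a block of $M$ *coin rounds*. Each uses a fresh independent random sign $\xi$. Core expert $\omega$ loses $(1-\omega_j\xi)/2$, and active auxiliary experts lose $1/2$.

This takes at most $1+N+JM\le n$ rounds. Fill the rest with bet rounds of zero increment.

Policy $A_i$ looks at the latest round it has seen in which the members of pair $i$ had different losses, and plays the one that did worse. If there is no such round, it plays the first member. On our sequences, a fresh copy plays the active member from its third round on.

**Error terms.** Draw the signs for all $J$ blocks in advance. Let $W_j$ be the sum of the signs in block $j$, and $W_j^*$ the largest absolute value of a partial sum. Define
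$$\Lambda=\mu+\max_jW_j^*+\max_{q\le J}\Big|\sum_{j\le q}\big(\tfrac12|W_j|-\mu\big)\Big| .$$
Doob's $L^2$ inequality gives $\mathbb E\Lambda=O(\sqrt{JM})$. Until $J$ is fixed, implied constants depend only on $\alpha$ and $\beta$.

After round 1, call $\frac12-\ell_t(a)$ the *gain* of $a$. An auxiliary expert gains at most $1/4$ on any interval. The best core expert gains at least $0$, because core gains average to zero. In particular, all leaders after round 1 are core experts.

**Regret of an arbitrary policy.** Suppose $q$ blocks are played, so that $|q-Jr_\infty/R|\le1$. The best core expert gains
$$\sum_{j\le q}\tfrac12|W_j|=\lambda r_\infty+O(\Lambda).$$
In each round after the first, every expert has conditional expected gain at most zero. No policy beats the core experts in round 1. Every policy therefore has
$$\mathbb E\,\mathrm{Reg}\ge\lambda\,\mathbb Er_\infty-O(\sqrt{JM}). \tag{6}$$

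**Regret of FTL.** FTL gains nothing in bet rounds. Its gain in the at most $JM$ coin rounds is a martingale with bounded increments. Thus
$$\mathbb E\,|\Sigma_n-\lambda r_\infty|=O(\sqrt{JM}). \tag{7}$$

**Regret of $A_i$ on intervals.** Consider an interval that contains exactly the bet rounds $k+1,\dots,k'$ among the first $N$, where possibly $k=k'$. It meets at most two blocks partially. So the best expert gains at most
$$\lambda\big(r(T_{k'})-r(T_k)\big)+O(\Lambda)$$
on it. A fresh copy of $A_i$ gains at least $-\lambda\big(Y_i(T_{k'})-Y_i(T_k)\big)-O(1)$. Its regret is therefore at most $\lambda\big(X_i(T_{k'})-X_i(T_k)\big)+O(\Lambda)$. Since $X_i\ge0$,
$$\widehat G_i(\ell^n)\le\lambda X_i^*+O(\Lambda). \tag{8}$$

Combining (6), (7) and (8),
$$\mathbb E\Big[\mathrm{Reg}-\min\big\{\alpha\Sigma_n,\ \beta\min_i\widehat G_i\big\}\Big]\ge\frac{\lambda\eta}{2}-O(\sqrt{JM})\ge\sqrt M\Big(\frac{J\eta}{8R}-O(\sqrt J)\Big).$$
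Fix $J$ so that the last factor is at least $1$. Some sequence does at least as badly as the average. The lemma follows with $m=2^J+2K$ and $\delta=(6KJ^3)^{-1/2}$. ∎

**Remark 2.** For a given horizon $n$, the reference policies can also be given worst-case regret $O(\sqrt n)$. Let each copy switch to Hedge once its own regret exceeds $B\sqrt n$. This raises $\widehat G_i$ by at most $\sqrt{n\ln m}$, and only when $\widehat G_i>B\sqrt n$. By (8), that event has probability $O(1/B)$ for fixed $J$ and $K$. For a large constant $B$, the lemma still holds with $\delta/2$.

## Appendix C. Proof of Theorem 3

Let $U=\ln K+2\ln\ln K$, and assume $U\ge4$. By Lemma 2, it suffices to construct a system with
$$\mathbb Er_\infty>(U-C)\,\mathbb E\min_iX_i^* .$$
The idea is to let a shared excursion process supply part of the drift of every $X_i$ without setting new records. This makes long waits between records more likely.

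**The system.** Take excursion processes numbered $0,1,\dots,K-1$, and put
$$\kappa(x)=\begin{cases}(1-1/x)^+,&x<U/4,\\ 1,&x\ge U/4.\end{cases}$$
Let $p(x)$ be the probability density proportional to $\exp(-\int_0^x\kappa)$ on $(0,\infty)$. Since $p'=-\kappa p$, it satisfies (5) with $\nu=0$. Its normalizing constant is at most $1+\int_1^\infty xe^{1-x}dx=3$. Hence
$$p(x)\ge\tfrac15\,Ue^{-x}\qquad\text{for }x\ge U/4. \tag{9}$$

For $1\le i<K$, let $h_i$ be the record of process $i$, with the values $x_i(1)$ drawn independently from $p$. By Lemma 3, the values $x_i(s)=s/h_i(s)$ are independent with density $p$ at every fixed index $s$.

At index $s=1+r$, let $k_i=\kappa(s/h_i(s-))$. Define
$$X_i=k_iZ_i+(1-k_i)Z_0\quad(1\le i<K),\qquad X_K=r .$$
By (E1) and (E2), this is a system.

Fix a large $S$. Let $\sigma$ be the first index $s$ at which process $0$ has an excursion higher than $s$, capped at $S$. Then $\mathbb P(\sigma>s)=1/s$ for $1\le s<S$, so $\mathbb E\sigma=1+\ln S$. Moreover, $\sigma$ is independent of all the records.

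We have $1-\kappa(x)\le1/x$. An excursion of process $0$ at an index $s<\sigma$ therefore lifts $X_i$ to at most $(1-k_i)s\le h_i(s)$. Excursions of process $i$ lift $X_i$ to at most $h_i(s)$ by definition. So before index $\sigma$, the record $h_i$ bounds the running maximum of $X_i$.

**The stopping rule.** Put $U_j=U-2j$ and $t_j=2-2^{-j}$. For $0\le j\le\lfloor U/4\rfloor$, define the band
$$B_j=\big(U_j/t_{j+1},\ U_j/t_j\big).$$
The bands are disjoint. Since $U_j\ge U/2$, they lie above $U/4$, and $B_j$ has length at least $U2^{-j}/16$.

If $x_i(\sigma)\in B_j$, give $i$ the *due index*
$$U_jh_i(\sigma)\in(\sigma t_j,\ \sigma t_{j+1}).$$
Say that $i$ *succeeds in band $j$* if $h_i$ stays constant from $\sigma$ to its due index. Given $\sigma$ and $x_i(\sigma)=x\in B_j$, this has probability $e^{x-U_j}$.

By (9) and the inequality $U^2e^{-U}\ge1/K$, the probability that $i$ succeeds in band $j$, given $\sigma$, is at least
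$$\frac U5\,e^{-U_j}\cdot\frac{U2^{-j}}{16}=\frac{U^2e^{-U}}{80}\Big(\frac{e^2}{2}\Big)^j\ge\frac{3^j}{80K}.$$
Let $I$ be the first band containing a success, with $I=\infty$ if there is none. The $K-1$ records are independent, so
$$\mathbb P(I>j\mid\sigma)\le\exp(-3^j/160),\qquad 0\le j\le\lfloor U/4\rfloor. \tag{10}$$

Stop the system when its index reaches the first successful due index, or $2\sigma$ if there is none. Call this index $\tau$. Then $\sigma\le\tau\le2\sigma$ and $r_\infty=\tau-1$. Due indices increase with the band number, so a successful stop belongs to band $I$.

**The ratio.** Suppose that $i$ causes the stop. Then $k_i=1$ at all indices in $[\sigma,\tau]$, so process $0$ does not move $X_i$ there. Consequently
$$X_i^*\le h_i(\sigma)=\frac{\tau}{U_I}\le\frac\tau U+\frac{8\sigma I}{U^2}.$$
If $I=\infty$, we use $X_K^*\le2\sigma$ instead.

By (10), $\mathbb E[I\,\mathbf 1_{I<\infty}\mid\sigma]=O(1)$ and $\mathbb P(I=\infty\mid\sigma)=O(U^{-2})$. Hence, for an absolute constant $C>0$,
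$$\mathbb E\min_iX_i^*\le\Big(\frac1U+\frac C{U^2}\Big)\mathbb E\tau .$$
For $U>C$, it follows that
$$\mathbb Er_\infty-(U-C)\,\mathbb E\min_iX_i^*\ \ge\ \frac{C^2}{U^2}\,\mathbb E\tau-1 .$$
Since $\mathbb E\tau\ge\ln S$, the right side is positive for large $S$. ∎
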